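\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{Thm}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}[Def]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Identifiability of Orthogonal Tensor Decomposition,\\
by Adding Two Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decomposition of a tensor into outer products whose factors are orthonormal across summands has minimal length and is essentially unique. We give a short proof of this identifiability theorem, in the generality in which Kir\'aly stated it. Two summands taken from two decompositions satisfy a pair of scalar equations, and adding these equations yields uniqueness. The same computation covers matrices and higher degree tensors, with or without repeated weights. It needs no singular value decomposition, no generic choice, and no criterion for a tensor to have rank one. Uniqueness of the singular value decomposition comes out as a special case.
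\end{abstract}

\section{Introduction}
The problem of writing a tensor as a short sum of outer products goes back to Hitchcock~\cite{Hit}. Much of its practical interest comes from the fact that, with three or more factors, the summands are often determined by the tensor. The classical results of this kind are due to Jennrich (see Harshman~\cite{Har}) and Kruskal~\cite{Kru}.

Among the several ways of imposing orthogonality on such a sum, see~\cite{Kol}, we consider the one where the factors in each position are orthonormal. It arises when latent variable models are estimated from moments~\cite{AGHKT}. Kir\'aly~\cite[Theorem~2]{Kir} showed that such a decomposition has minimal rank, and is unique up to order, signs, and orthogonal mixing of summands of equal weight. His proof flattens the tensor and invokes uniqueness of the singular value decomposition (SVD).

With at least three factors, no mixing can occur. This was proved by Elby and Bub~\cite{EB} in quantum mechanics, and by Zhang and Golub~\cite{ZG} in numerical linear algebra. The shortest proofs we know are those of Kirkpatrick~\cite{Kirk}, based on a criterion for a sum of outer products to be an outer product, and of Boralevi, Draisma, Horobe\c{t} and Robeva~\cite{BDHR}, based on the SVD of a generic contraction. Derksen~\cite{Der} obtains uniqueness from inequalities for the scalar products between two decompositions.

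In this paper, we prove the whole of Kir\'aly's theorem, including the sharper conclusion for three or more factors, directly from the definitions. The statement is known; the contribution is the proof. Its main step is that, for any two summands from two decompositions with positive weights, the scalar product of the factors in one position equals the product of the scalar products in all other positions. Section~\ref{sec:theory} contains the complete argument, and Section~\ref{sec:relation} compares it with the earlier ones.

\section{Theoretical Background}\label{sec:theory}
\subsection{Tensors}
Fix a partition $(S_1,\dots,S_k)$ of $\{1,\dots,d\}$, called the \emph{signature}. Let $V_j$ be the space of real arrays of size $\times_{\ell\in S_j}n_\ell$. It has dimension $N_j=\prod_{\ell\in S_j}n_\ell$ and carries the scalar product $\langle A,B\rangle=\sum_\alpha A_\alpha B_\alpha$. We write the entries of a tensor $T\in\RR^{n_1\times\dots\times n_d}$ as $T_{\alpha_1\dots\alpha_k}$, where $\alpha_j$ collects the indices in the positions $S_j$.

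\begin{Def}
The \emph{outer product} $A^{(1)}\otimes\dots\otimes A^{(k)}$ of elements $A^{(j)}\in V_j$ is the tensor with entries $A^{(1)}_{\alpha_1}\cdots A^{(k)}_{\alpha_k}$.
\end{Def}

\subsection{Contraction and Orthogonality}
\begin{Def}
Fix $j$, and let $X^{(\ell)}\in V_\ell$ for $\ell\neq j$. The \emph{contraction} of $T$ with the $X^{(\ell)}$ is the element of $V_j$ obtained by multiplying $T_{\alpha_1\dots\alpha_k}$ by $\prod_{\ell\neq j}X^{(\ell)}_{\alpha_\ell}$ and summing over all $\alpha_\ell$ with $\ell\neq j$.
\end{Def}

Contraction is linear in $T$, and on outer products it is given by
\[
A^{(1)}\otimes\dots\otimes A^{(k)}\;\longmapsto\;
\Big(\prod_{\ell\neq j}\langle X^{(\ell)},A^{(\ell)}\rangle\Big)\cdot A^{(j)}.
\]

We keep the terminology of~\cite{Kir}.

\begin{Def}
An \emph{orthogonal atomic decomposition} of $T$, of \emph{rank} $r$, is an expression
\begin{equation}\label{eq:dec}
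T=\sum_{i=1}^r w_i\cdot A^{(1)}_i\otimes\dots\otimes A^{(k)}_i
\end{equation}
with \emph{weights} $w_i\in\RR$, in which $A^{(j)}_1,\dots,A^{(j)}_r\in V_j$ are orthonormal for every $j$.
\end{Def}

Below, ``decomposition'' always means an orthogonal atomic decomposition with the fixed signature.

\subsection{Identifiability of the Decomposition}

\begin{Thm}\label{thm:main}
Let $k\ge 2$, and let $T$ have a decomposition~\eqref{eq:dec} with all $w_i\neq0$. Then:
\begin{description}
\item[(i)] $r\le N_j$ for every $j$.
\item[(ii)] Every decomposition of $T$ has exactly $r$ non-zero weights. In particular, none has rank less than $r$.
\item[(iii)] Any two decompositions of $T$ of rank $r$ are related by a sequence of the following operations:
\begin{description}
\item[(a)] reordering the summands;
\item[(b)] negating two of $w_i,A^{(1)}_i,\dots,A^{(k)}_i$, for some $i$;
\item[(c)] only if $k=2$: replacing every $A^{(j)}_i$ by $\sum_p Q_{ip}A^{(j)}_p$, where $Q$ is an orthogonal matrix, the same for $j=1,2$, with $Q_{ip}=0$ whenever $w_i\neq w_p$.
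\end{description}
If the $|w_i|$ are pairwise distinct, then (a) and (b) suffice for $k=2$ as well.
\end{description}
\end{Thm}

\begin{proof}
(i) The space $V_j$ has dimension $N_j$ and contains $r$ orthonormal elements.

\medskip
(ii) Let $T=\sum_{p=1}^s v_p\cdot B^{(1)}_p\otimes\dots\otimes B^{(k)}_p$ be a second decomposition, with its zero summands deleted. Using (b), make all $w_i$ and $v_p$ positive. Put $C^{(j)}_{ip}=\langle A^{(j)}_i,B^{(j)}_p\rangle$. Contracting both decompositions with the $A^{(\ell)}_i$, $\ell\neq j$, gives
\begin{equation}\label{eq:contr}
w_i\,A^{(j)}_i=\sum_{p=1}^s v_p\Big(\prod_{\ell\neq j}C^{(\ell)}_{ip}\Big)B^{(j)}_p .
\end{equation}
So the $A^{(j)}_i$ lie in the span of the $B^{(j)}_p$. Hence $r\le s$, and $r=s$ by symmetry. The two families are therefore orthonormal bases of the same space, so the matrix $C^{(j)}$ is orthogonal and $A^{(j)}_i=\sum_pC^{(j)}_{ip}B^{(j)}_p$.

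\medskip
(iii) Fix $i$ and $p$, and write $x_j=C^{(j)}_{ip}$ and $y_j=\prod_{\ell\neq j}x_\ell$. Then
\begin{equation}\label{eq:pair}
w_i\,x_j=v_p\,y_j\qquad\text{and}\qquad v_p\,x_j=w_i\,y_j .
\end{equation}
The first equation is the scalar product of~\eqref{eq:contr} with $B^{(j)}_p$. The second is the first with the two decompositions exchanged. Adding them and cancelling $w_i+v_p>0$ gives $x_j=y_j$. Consequently, for every $j$,
\begin{equation}\label{eq:key}
(w_i-v_p)\,x_j=0\qquad\text{and}\qquad x_j^2=x_1\cdots x_k .
\end{equation}

Let $k\ge3$. By~\eqref{eq:key}, the $x_j$ have a common absolute value $t$, and $t^2=t^k$, so $t\in\{0,1\}$. Thus the orthogonal matrices $C^{(j)}$ are signed permutation matrices, all for the same permutation. After reordering, $A^{(j)}_i=\pm B^{(j)}_i$. By~\eqref{eq:key} again, $w_i=v_i$ and the $k$ signs for each $i$ have product $1$, so they can be removed by (b).

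Let $k=2$. Then $x_1=y_1=x_2$, so $C^{(1)}=C^{(2)}=:Q$, and $Q_{ip}=0$ unless $w_i=v_p$ by~\eqref{eq:key}. Each value $\lambda$ occurs equally often among the $w_i$ and the $v_p$, since both counts equal the sum of $Q_{ip}^2$ over all $(i,p)$ with $w_i=v_p=\lambda$. After reordering, $w_i=v_i$, and the decompositions differ by (c). If the weights are distinct, $Q$ is diagonal with entries $\pm1$, and (b) suffices.
\end{proof}

\begin{Rem}
Theorem~\ref{thm:main} contains~\cite[Theorem~2]{Kir}. There, operation (c) is allowed for every $k$, which is a weaker conclusion. It is also phrased for two summands at a time. This makes no difference, as each block of $Q$ is a product of plane rotations and sign changes. Conversely, every operation (c) preserves $T$, because $\sum_i w_iQ_{ip}Q_{iq}=w_p\delta_{pq}$.
\end{Rem}

\begin{Rem}
The hypothesis $k\ge2$ is what leaves a single summand on the left of~\eqref{eq:contr}. It is implicit in~\cite{Kir}, where the proof splits the factors into two non-empty groups. It cannot be dropped: for $k=1$, the vector $e_1+e_2$ is also a multiple of a single unit vector, so (ii) fails.
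\end{Rem}

\section{Relation to Earlier Proofs}\label{sec:relation}
\subsection{Proofs via the Singular Value Decomposition}
The proof in~\cite{Kir} rests on uniqueness of the SVD, which is the case $k=2$ of the theorem and is quoted there. It then asserts a bijection between the decompositions of $T$ and the SVDs of a flattening. For $k\ge3$ and repeated weights, this map is only injective, as a standard example shows (compare~\cite{Kirk}).

\begin{Ex}\label{ex:ghz}
Let $T=e_1^{\otimes3}+e_2^{\otimes3}$. With $u_\pm=(e_1\pm e_2)/\sqrt2$ and $M_\pm=(e_1^{\otimes2}\pm e_2^{\otimes2})/\sqrt2$, we have $T=u_+\otimes M_++u_-\otimes M_-$. This is an SVD of the $2\times4$ flattening. It does not come from a decomposition with three factors, since the matrices $M_\pm$ have rank two.
\end{Ex}

The proof in~\cite[Proposition~7]{BDHR} avoids repeated weights. It contracts $T$ to a matrix, using a sufficiently general tensor so that the non-zero singular values are distinct. It then applies uniqueness of the SVD, and recovers the summands by a second contraction. So it uses the matrix theorem and a genericity argument on top of it. In our proof, the case $k\ge3$ does not use the case $k=2$, and ties need no attention, because we divide by a sum of weights and never by a difference.

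\subsection{Proofs via Direct Comparison}
The closest earlier argument is Kirkpatrick's version~\cite[Appendix]{Kirk} of the proof by Elby and Bub. It also begins by comparing spans. It then writes an outer product from one decomposition as a combination of outer products from the other, and uses a separate lemma to show that only one coefficient can be non-zero. That argument applies to non-orthogonal factors too, which ours does not. However, it needs three factors, so to reach Theorem~\ref{thm:main} one must supply a second, different proof for matrices. Here, the two equations~\eqref{eq:pair} replace both the lemma and that second proof.

The idea of showing that a matrix of scalar products between two decompositions is a permutation matrix appears in Derksen's work~\cite{Der} on a more general class of decompositions. He takes scalar products of whole summands, first proves that the weights are determined by the tensor, and then uses inequalities for sums of entries. Taking scalar products factor by factor gives equalities instead, one entry at a time.

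Two further ingredients are standard. The left side of~\eqref{eq:contr} expresses that each summand is a singular vector tuple in the sense of Lim~\cite{Lim}. For $k=2$, the pair~\eqref{eq:pair} is a form of the textbook computation showing that eigenvectors of a symmetric matrix with different eigenvalues are orthogonal. What we have not seen elsewhere is that this same pair settles every $k$, through $t^2=t^k$.

The use of both equations is essential, since $T$ can have singular vector tuples that are not summands~\cite{RS}. In Example~\ref{ex:ghz}, the tuple $(u_+,u_+,u_+)$ has singular value $1/\sqrt2$. Compared with the summand $e_1^{\otimes3}$, it satisfies the first equation in~\eqref{eq:pair} and violates the second.

\section{Conclusion}
We have derived minimality and uniqueness of the orthogonal atomic decomposition from a single contraction, applied in both directions. The only background needed is the elementary theory of orthonormal bases. The proof also locates the difference between matrices and tensors of higher degree: the equation $t^2=t^k$ is no restriction for $k=2$, while for $k\ge3$ it forces corresponding factors of any two summands to be orthogonal or equal up to sign.

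\begin{thebibliography}{13}

\bibitem{AGHKT}
A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky.
Tensor decompositions for learning latent variable models.
\emph{Journal of Machine Learning Research}, 15:2773--2832, 2014.

\bibitem{BDHR}
A.~Boralevi, J.~Draisma, E.~Horobe\c{t}, and E.~Robeva.
Orthogonal and unitary tensor decomposition from an algebraic perspective.
\emph{Israel Journal of Mathematics}, 222:223--260, 2017.
Numbering as in arXiv:1512.08031.

\bibitem{Der}
H.~Derksen.
On the nuclear norm and the singular value decomposition of tensors.
arXiv:1308.3860, 2013.

\bibitem{EB}
A.~Elby and J.~Bub.
Triorthogonal uniqueness theorem and its relevance to the interpretation of quantum mechanics.
\emph{Physical Review A}, 49(5):4213--4216, 1994.

\bibitem{Har}
R.~A. Harshman.
Foundations of the PARAFAC procedure: Models and conditions for an ``explanatory'' multi-modal factor analysis.
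\emph{UCLA Working Papers in Phonetics}, 16:1--84, 1970.

\bibitem{Hit}
F.~L. Hitchcock.
The expression of a tensor or a polyadic as a sum of products.
\emph{Journal of Mathematics and Physics}, 6:164--189, 1927.

\bibitem{Kir}
F.~J. Kir\'aly.
Efficient orthogonal tensor decomposition, with an application to latent variable model learning.
arXiv:1309.3233, 2013.

\bibitem{Kirk}
K.~A. Kirkpatrick.
Uniqueness of a convex sum of products of projectors.
arXiv:quant-ph/0104093, 2001.

\bibitem{Kol}
T.~G. Kolda.
Orthogonal tensor decompositions.
\emph{SIAM Journal on Matrix Analysis and Applications}, 23(1):243--255, 2001.

\bibitem{Kru}
J.~B. Kruskal.
Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics.
\emph{Linear Algebra and its Applications}, 18:95--138, 1977.

\bibitem{Lim}
L.-H. Lim.
Singular values and eigenvalues of tensors: a variational approach.
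In \emph{Proc. IEEE CAMSAP}, pages 129--132, 2005.

\bibitem{RS}
E.~Robeva and A.~Seigal.
Singular vectors of orthogonally decomposable tensors.
arXiv:1603.09004, 2016.

\bibitem{ZG}
T.~Zhang and G.~H. Golub.
Rank-one approximation to high order tensors.
\emph{SIAM Journal on Matrix Analysis and Applications}, 23(2):534--550, 2001.

\end{thebibliography}
\end{document}
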